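\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage[margin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}

\title{Stochastic complexity of clustering vectors\\
in time nearly linear in the number of digits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the cost of computing the Normalized Maximum Likelihood
(NML) code length of a vector that partitions $n$ samples into $m$ clusters.
The difficult part of this code length is the normalizing constant, for which
Nicorici, Yli-Harja and Astola gave a recursion formula whose cost is linear in
$n$. We compute the logarithm of the constant with guaranteed error $2^{-p}$ in
$O(P\log^3P)$ bit operations, where $P=p+\log_2(n+m)$, uniformly in $n$, $m$ and
$p$. The answer has $\Theta(P)$ digits in the worst case, so the bound is optimal
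up to the factor $\log^3P$. The same bound holds for the multinomial NML model
with an alphabet of any size $m$. The method rests on two recursion formulas
which need fewer steps as their coefficients become longer. We also prove that
the normalizing constant for labelled clusters is largest at exactly
$m=\lfloor n/4\rfloor+1$, as had been observed numerically.

\medskip
\noindent\textbf{Keywords:} minimum description length, normalized maximum
likelihood, MDL clustering, bit complexity, Laplace's method, binary splitting.
\end{abstract}

\section{Introduction}

The Minimum Description Length (MDL) principle compares statistical models by
the number of bits they need to describe the data~\cite{Rissanen}. For a given
model class, the code with the smallest worst-case regret is the NML
code~\cite{Shtarkov}, and its length is called the stochastic complexity. This
length involves a normalizing constant, which is a sum of maximized likelihoods
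over all possible data sets. The NML code can be used only when that sum can be
evaluated.

In MDL clustering~\cite{KMBRT} the description includes a clustering vector,
which assigns each of $n$ samples to one of $m$ clusters. If this vector is
treated as an arbitrary $m$-ary sequence, the normalizing constant is the
multinomial one, denoted here by $S_n(m)$. Kontkanen and
Myllym\"aki~\cite{KM} compute it in $O(n+m)$ arithmetic operations. Mononen and
Myllym\"aki~\cite{MM} reduce this to $O(\sqrt{pn}+m)$ when $p$ digits are
required. Nicorici, Yli-Harja and Astola~\cite{NYA} use a shorter code, which
excludes empty clusters and ignores the cluster labels. Their main result is a
recursion formula that gives its normalizing constant $C_n(m)$ in $n-m$ steps.
General methods for recursions with polynomial coefficients perform these steps
in about $\sqrt n$ arithmetic operations~\cite{CC,BGS}. All of these costs are
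exponential in the number of digits of $n$. Asymptotic formulas, known for
$S_n(m)$ in all ranges of $m$~\cite{Szp,SW}, are much cheaper, but their error at
given $n$ and $m$ cannot be prescribed.

Our goal is to determine the cost of the problem up to logarithmic factors. With
$P=p+\log_2(n+m)$, we show that $\log_2C_n(m)$ and $\log_2S_n(m)$ can be computed
with error at most $2^{-p}$ in
\begin{equation}\label{eq:cost}
O\bigl(P\log^2P+p\log^3p\bigr)
\end{equation}
bit operations, with an absolute implied constant and no precomputation
(Theorem~\ref{thm:main}). Writing the answer already takes $\Omega(P)$ operations
in the worst case. The bound~(\ref{eq:cost}) demands more than a running time
polynomial in $P$. Any method that performs $p$ separate operations on $P$-bit
numbers, such as a quadrature rule with $p$ nodes, has cost at least $pP$. Even
the exact summation of $p$ terms of a series whose term ratios involve $n$
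produces integers of about $p\log n$ bits. We avoid this product by using series
that need only $O(1+p/\log n)$ terms when $n$ is large, for every $m$, and whose
terms obey a recursion of fixed order.

Several ingredients are known. The generating functions are those
of~\cite{Szp,KM,NYA}, and the connection between $S_n(m)$ and confluent
hypergeometric functions is used in~\cite{MM}. Removing a Gaussian factor from an
integrand and expanding the rest in a Taylor series is a form of Laplace's
method~\cite{deBruijn,LPP}. Recursions are evaluated by binary
splitting~\cite{CC,BZ}. Evaluating an expansion at a larger argument and
returning by a recursion is the usual way to apply Stirling's series~\cite{Joh},
and a rigorous combination of recursions and expansions for Legendre polynomials
is given in~\cite{JM}. The contribution here is a pair of expansions that covers
all $m$, a remainder bound that is explicit in the parameters and in the number
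of terms, and the uniform cost that follows from them. The factorials in the
formulas need the same treatment, because the nearly linear bounds for the gamma
function surveyed in~\cite{Joh} are stated for a fixed argument.

Sections~\ref{sec:mdl} and~\ref{sec:nml} recall MDL clustering and the NML model.
In section~\ref{sec:gf} the generating functions are converted into one integral.
Section~\ref{sec:gauss} bounds the error of a Gaussian expansion,
section~\ref{sec:rec} derives the two recursion formulas, and
section~\ref{sec:time} establishes their time complexity. Section~\ref{sec:max}
locates the maximum of the normalizing constant, and section~\ref{sec:end}
concludes.

\section{MDL clustering}\label{sec:mdl}

We use the setting of~\cite{KMBRT,NYA}. A clustering of the data
$\mathbf{x}^n=(\mathbf{x}_1,\ldots,\mathbf{x}_n)$ into $m$ nonempty groups is
recorded by a vector $\mathbf{y}^n\in\{1,\ldots,m\}^n$, whose $i$th entry names
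the group of $\mathbf{x}_i$. Under the model $\mathcal{M}_m$ with $m$ clusters,
the total code length is
\begin{equation}
\mathcal{L}(\mathbf{x}^n,\mathbf{y}^n|\mathcal{M}_m)=
\mathcal{L}(\mathbf{y}^n|\mathcal{M}_m)+\mathcal{L}(\mathbf{x}^n|\mathbf{y}^n),
\end{equation}
and one selects the $m$ and $\mathbf{y}^n$ that minimize it. The second term
depends on the type of data. The first term is common to all applications, and it
is the one studied here.

\section{NML model for the clustering vector}\label{sec:nml}

Let $h_1,\ldots,h_m$ be the cluster sizes. The maximized likelihood of
$\mathbf{y}^n$ is $\prod_i(h_i/n)^{h_i}$. Summing it over the sequences that use
all $m$ labels gives
\begin{equation}\label{eq:def}
C_n^*(m)=\sum_{\substack{h_1+\cdots+h_m=n\\h_1,\ldots,h_m\ge1}}
\frac{n!}{h_1!\cdots h_m!}\prod_{i=1}^m\Bigl(\frac{h_i}{n}\Bigr)^{h_i},
\end{equation}
which is zero for $m>n$. Every partition has $m!$ labellings, so the normalizing
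constant for partitions is $C_n(m)=C_n^*(m)/m!$, and the code length
of~\cite{NYA} is
\begin{equation}\label{eq:length}
\mathcal{L}(\mathbf{y}^n|\mathcal{M}_m)=\log_2C_n(m)+\sum_{i=1}^mh_i\log_2\frac{n}{h_i}.
\end{equation}
The multinomial constant $S_n(m)$ is the sum~(\ref{eq:def}) taken over
$h_i\ge0$, with $0^0=1$.

Once the sizes are known, the sum in~(\ref{eq:length}) costs one logarithm per
cluster. The remaining task is to find $\log_2C_n(m)$ with absolute error at most
$2^{-p}$, given $n$ and $m$ in binary and an integer $p\ge2$. We count bit
operations on a multitape Turing machine.

\section{Generating function}\label{sec:gf}

Let $T(z)$ be the tree function, defined by $T=ze^T$, and put $B=1/(1-T)$ and
$U=B-1=T/(1-T)$. Then $B(z)=\sum_{n\ge0}n^nz^n/n!$, and multiplication of series
gives~\cite{Szp,NYA}
\begin{equation}\label{eq:gf}
\frac{n^n}{n!}C_n^*(m)=[z^n]U^m,\qquad \frac{n^n}{n!}S_n(m)=[z^n]B^m .
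\end{equation}
From $zT'=T/(1-T)$ we get $zU'=U(1+U)^2$ and $zB'=B^3-B^2$. Applying $z\,d/dz$ to
$U^m$ and $B^m$ therefore recovers the recursions of~\cite{NYA} and~\cite{KM}:
\begin{align}
C_n^*(m)&=\frac{m}{n-m}\bigl(2C_n^*(m+1)+C_n^*(m+2)\bigr),&&1\le m<n,\label{eq:oldC}\\
S_n(m+2)&=S_n(m+1)+\frac nmS_n(m),&&m\ge1.\label{eq:oldS}
\end{align}
Their starting values are $C_n^*(n+1)=0$, $C_n^*(n)=n!/n^n$, $S_n(1)=1$ and
$S_n(2)=2+C_n^*(2)$.

For integers $n,a\ge0$ and $0\le b\le\min(n,a)$ define
\begin{equation}\label{eq:J}
J_n(a,b)=\int_0^\infty x^a(n+x)^{n-b}e^{-x}\,dx .
\end{equation}
Since $a!\,(1-t)^{-a-1}=\int_0^\infty x^ae^{-x+xt}dx$ for $|t|<1$, we have
\begin{equation}\label{eq:coef}
[t^{n-b}]\frac{e^{nt}}{(1-t)^{a+1}}=\frac{J_n(a,b)}{a!\,(n-b)!}.
\end{equation}
The Lagrange inversion formula~\cite{FS} states that, for a power series $H$ and
$n\ge1$,
\[
[z^n]H(T(z))=\frac1n[t^{n-1}]H'(t)e^{nt}=[t^n](1-t)H(t)e^{nt}.
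\]
We use the first form for $H=t^m(1-t)^{-m}$, whose derivative is
$mt^{m-1}(1-t)^{-m-1}$, and the second form for $H=(1-t)^{-m}$.
With~(\ref{eq:gf}) and~(\ref{eq:coef}) this yields
\begin{align}
C_n^*(m)&=\binom{n-1}{m-1}\frac{J_n(m,m)}{n^n},&&1\le m\le n,\label{eq:CJ}\\
S_n(m)&=\frac{J_n(m-2,0)}{(m-2)!\,n^n},&&m\ge2.\label{eq:SJ}
\end{align}
The factorials belong to the same family, because $a!=J_0(a,0)$.

For example, $J_4(2,2)=104$, so $C_4(2)=156/256$. Directly, four partitions have
sizes $1,3$ and three have sizes $2,2$, and their likelihoods add up to
$(4\cdot27+3\cdot16)/256=156/256$.

\section{Gaussian expansion}\label{sec:gauss}

We will expand~(\ref{eq:J}) in two ways, and one error bound serves for both. Let
$s\ge0$ be an integer and let $\nu>0$. The domain $D$ is $(0,\infty)$, or
possibly $\mathbb{R}$ if $s=0$. Put
\[
W(t)=t^se^{-\nu t^2/2},\qquad Z=\int_DW,\qquad \mu_k=\frac1Z\int_Dt^kW(t)\,dt .
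\]
Integration by parts gives $\mu_{k+2}=(s+k+1)\mu_k/\nu$. Hence $\mu_k=w_k$ for
even $k$ and $\mu_k=\mu_1w_k$ for odd $k$, where
\begin{equation}\label{eq:w}
w_0=w_1=1,\qquad w_{k+2}=\frac{s+k+1}{\nu}\,w_k .
\end{equation}

Let $f\ge0$ be a log-concave function on $D$. Assume that $f=Wg$ on
$D\cap(-1,1)$, where $g(t)=e^{\ell(t)}=\sum_kg_kt^k$, and where $\ell$ is analytic
in the complex disc $|t|<1$, has real coefficients, and satisfies
\begin{equation}\label{eq:hyp}
|\ell(t)|\le\frac{(s+1)|t|+\nu|t|^3/3}{1-|t|}.
\end{equation}
Let $K\ge2$ be an even integer such that
\begin{equation}\label{eq:eta}
\eta=\frac{8(2s+K)^3}{K^2\nu}\le\frac1{64}.
\end{equation}
We replace $g$ by $Q(t)=\sum_{k<K}g_kt^k$, and so approximate $I=\int_Df$ by
\begin{equation}\label{eq:approx}
\tilde I=\int_DWQ=Z(\Sigma_0+\mu_1\Sigma_1),\qquad
\Sigma_0=\sum_{\substack{k<K\\k\text{ even}}}g_kw_k,\qquad
\Sigma_1=\sum_{\substack{k<K\\k\text{ odd}}}g_kw_k .
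\end{equation}

To bound the error, set $R=(K/\nu)^{1/3}$ and $\theta=\eta^{1/6}/2\le1/4$. Then
\[
\theta^2=\frac{(s+K/2)R}{K}=\frac{s+K/2}{\nu R^2},
\]
and consequently
\begin{equation}\label{eq:R}
R\le\frac18,\qquad (s+1)R\le\frac K{16},\qquad \nu R^2\ge16s+8K .
\end{equation}
Substituting these bounds and $\nu R^3=K$ in~(\ref{eq:hyp}) gives
\begin{equation}\label{eq:ell}
|\ell(t)|\le\tfrac{19}{42}K\quad(|t|\le R),\qquad
|\ell(t)|\le\tfrac{7}{90}K\quad(|t|\le R/2).
\end{equation}
Write $G=e^{19K/42}$. By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:moment}
\mu_K=\frac{(s+1)(s+3)\cdots(s+K-1)}{\nu^{K/2}}
\le\Bigl(\frac{s+K/2}{\nu}\Bigr)^{K/2}=(\theta R)^K .
\end{equation}

Cauchy's estimate gives $|g_k|\le GR^{-k}$. Thus $|g-Q|\le(K+1)G$ on the circle
$|t|=R$. The maximum principle, applied to $(g-Q)/t^K$, shows that
$|g-Q|\le(K+1)G|t/R|^K$ for $|t|\le R$. For $|t|\ge R$ the same coefficient bound
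gives $|Q|\le KG|t/R|^K$. Integrating both estimates against $W$ and
using~(\ref{eq:moment}), we obtain
\begin{equation}\label{eq:central}
\Bigl|\int_{D\cap[-R,R]}f-\tilde I\Bigr|\le(K+1)G\theta^KZ .
\end{equation}

Next consider the tail of $f$. By~(\ref{eq:R}) and~(\ref{eq:ell}),
\[
\ln f(R)-\ln f(R/2)\le s\ln2-\tfrac38\nu R^2+K\le-1 .
\]
Log-concavity then implies $f(t)\le f(R)e^{-2(t-R)/R}$ for $t\ge R$. The function
$t^KW(t)$ decreases on $[R/2,R]$, because $\nu R^2/4\ge s+K$. Therefore
\[
\int_R^\infty f\le\frac R2f(R)\le\frac R2GW(R)\le G\int_{R/2}^R(t/R)^KW(t)\,dt .
\]
If $D=\mathbb{R}$, the same argument applies to $f(-t)$. In either
case~(\ref{eq:moment}) yields
\begin{equation}\label{eq:tail}
\int_{D\setminus[-R,R]}f\le G\theta^KZ .
\end{equation}

It remains to bound $I$ from below. By Markov's inequality
and~(\ref{eq:moment}), the set $|t|>R/2$ has mass at most $(2\theta)^K\le1/4$
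under the density $W/Z$. With~(\ref{eq:ell}) this gives
\begin{equation}\label{eq:lower}
I\ge\tfrac34e^{-7K/90}Z .
\end{equation}
We have $e^{19/42+7/90}<1.7$. Over even $K$, the quantity $(K+2)\,0.85^K$ is
largest at $K=4$, where it is less than $3.2$. Combining~(\ref{eq:central}),
(\ref{eq:tail}) and~(\ref{eq:lower}), we arrive at the error bound
\begin{equation}\label{eq:error}
\Bigl|\frac{\tilde I}{I}-1\Bigr|\le\tfrac43(K+2)(1.7\,\theta)^K
\le5(2\theta)^K=5\,\eta^{K/6}.
\end{equation}

These estimates also limit the cancellation in~(\ref{eq:approx}). H\"older's
inequality and~(\ref{eq:moment}) give $|\mu_k|\le(\theta R)^k$ for $k<K$, so
$\sum_{k<K}|g_k\mu_k|\le\frac43G$. If $5\eta^{K/6}\le1/2$, then
$\tilde I\ge I/2$, and~(\ref{eq:lower}) shows that
\begin{equation}\label{eq:cancel}
|\Sigma_0|+|\mu_1\Sigma_1|\le2^{K+2}(\Sigma_0+\mu_1\Sigma_1).
\end{equation}

\section{Recursion formulas}\label{sec:rec}

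Throughout this section $d=n-b$, so that $0\le d\le n$. Both recursions start
from $g_0=1$, with $g_k=0$ for $k<0$.

The first expansion is intended for large $a$, that is, for many clusters. Let
$a\ge1$. The logarithmic derivative of the integrand of~(\ref{eq:J}) is $F(x)/x$,
where
\[
F(x)=a+\frac{d\,x}{n+x}-x,\qquad F'(x)=\frac{d\,n}{(n+x)^2}-1\in[-1,0)\quad(x>0).
\]
The positive zero of $F$ is $x_*=\frac12\bigl(a-b+\sqrt{(a-b)^2+4an}\bigr)$, and
$x_*\le a+n$. To keep all coefficients rational, we expand at a neighbouring
integer. Put
\begin{equation}\label{eq:par}
c=\lceil x_*\rceil,\qquad \rho=\frac{c}{n+c},\qquad
\delta=F(c)=a+d\rho-c,\qquad \nu=a+d\rho^2 .
\end{equation}
Then $1\le c\le a+n$, $0<\rho\le1$, $|\delta|\le1$ and $\nu\ge a$. The
substitution $x=c(1+t)$ gives
\[
J_n(a,b)=c^{a+1}(n+c)^de^{-c}\int_{\mathbb{R}}f,
\]
where $f(t)=(1+t)^a(1+\rho t)^de^{-ct}$ for $t>-1$ and $f(t)=0$ otherwise. This
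function is log-concave. With $s=0$ and $D=\mathbb{R}$ we have
\[
\ell(t)=\ln f(t)+\frac{\nu t^2}2
=\delta t+\sum_{i\ge3}(-1)^{i-1}(a+d\rho^i)\frac{t^i}{i}.
\]
Since $a+d\rho^i\le\nu$ for $i\ge3$, condition~(\ref{eq:hyp}) holds. Here
$Z=\sqrt{2\pi/\nu}$, $\mu_1=0$ and $\eta\le8K/a$. Hence~(\ref{eq:error}) gives,
for $a\ge512K$,
\begin{equation}\label{eq:A}
c^{a+1}(n+c)^de^{-c}\sqrt{\frac{2\pi}{\nu}}\;\Sigma_0=(1+\varepsilon)J_n(a,b),
\qquad|\varepsilon|\le5\Bigl(\frac{8K}{a}\Bigr)^{K/6}.
\end{equation}
To find the $g_k$, note that
\[
\frac{g'(t)}{g(t)}=\delta+\frac{at^2}{1+t}+\frac{d\rho^3t^2}{1+\rho t}.
\]
Multiplying by $(1+t)(1+\rho t)g(t)$ and equating the coefficients of $t^k$
yields the first recursion formula,
\begin{equation}\label{eq:recA}
\begin{split}
(k+1)g_{k+1}={}&\bigl(\delta-(1+\rho)k\bigr)g_k
+\bigl(\delta(1+\rho)-\rho(k-1)\bigr)g_{k-1}\\
&+(\delta\rho+a+d\rho^3)g_{k-2}+\rho\nu\,g_{k-3}.
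\end{split}
\end{equation}

The second expansion is intended for $a$ small compared with $n$. It keeps the
factor $x^a$ in the weight. For $n\ge1$, the substitution $x=nt$ gives
\begin{equation}\label{eq:scaled}
J_n(a,b)=n^{a+d+1}\int_0^\infty t^a(1+t)^de^{-nt}\,dt,
\end{equation}
again with a log-concave integrand. Take $s=a$, $\nu=n$ and $D=(0,\infty)$. Then
\[
\ell(t)=n\Bigl(\ln(1+t)-t+\frac{t^2}2\Bigr)-b\ln(1+t),
\]
and~(\ref{eq:hyp}) holds because $b\le a$. Now $Z=Z_a$ and $\mu_1=Z_{a+1}/Z_a$,
where the integrals $Z_a=\int_0^\infty t^ae^{-nt^2/2}dt$ have the values
\begin{equation}\label{eq:Z}
Z_{2i}=\frac{(2i)!}{i!\,(2n)^i}\sqrt{\frac{\pi}{2n}},\qquad
Z_{2i+1}=\frac{2^i\,i!}{n^{i+1}} .
\end{equation}
Hence, whenever $8(2a+K)^3/(K^2n)\le1/64$,
\begin{equation}\label{eq:B}
n^{a+d+1}Z_a(\Sigma_0+\mu_1\Sigma_1)=(1+\varepsilon)J_n(a,b),
\qquad|\varepsilon|\le5\Bigl(\frac{8(2a+K)^3}{K^2n}\Bigr)^{K/6}.
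\end{equation}
In this case $(1+t)g'=(nt^2-b)g$, which yields the second recursion formula,
\begin{equation}\label{eq:recB}
(k+1)g_{k+1}=-(k+b)g_k+n\,g_{k-2}.
\end{equation}

\section{Time complexity}\label{sec:time}

We use the following known bounds. Two $\lambda$-bit integers can be multiplied
in $O(\lambda\log\lambda)$ bit operations~\cite{HH}, and quotients and integer
square roots have the same order of cost~\cite{BZ}. The number $\pi$, and the
exponential and logarithm on a fixed compact interval of their domains, can be
computed to $\lambda$ bits in $O(\lambda\log^2\lambda)$ bit
operations~\cite{Brent}.

We also use binary splitting~\cite{CC,BZ}. Consider $r\ge2$ matrices of fixed
size whose entries are fractions of integers with at most $\lambda$ bits. Write
each as an integer matrix over an integer denominator, and multiply them along a
balanced binary tree without reducing fractions. Each of the $O(\log r)$ levels
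contains $O(r\lambda)$ bits in total. The exact product therefore costs
\begin{equation}\label{eq:split}
O\bigl(r\lambda\log(r\lambda)\log r\bigr).
\end{equation}

\paragraph{Number of terms.}
Let $q$ be the least even integer with $q\ge p+5$. A relative error of at most
$5\cdot2^{-q}<2^{-p-2}$ changes a binary logarithm by at most $2^{-p-1}$. It is
thus enough to find an approximation with this relative error, and to evaluate
its logarithm within $2^{-p-1}$.

For an integral $J_n(a,b)$ put $N=\max(n,a)$. Every integral or factorial used
below has $\log_2(N+2)=O(P)$. If $N<2^{40}q$, let $j=1$. Otherwise let $j\ge1$ be
the largest integer with $2^{24j+16}q\le N$. Put
\begin{equation}\label{eq:K}
K=2\Bigl\lceil\frac{q}{2j}\Bigr\rceil,\qquad\text{so that}\qquad
2\le K\le q,\quad \frac qj\le K\le\frac qj+2 .
\end{equation}
Exactly one of three cases occurs.
\begin{itemize}
\item[(A)] $a\ge2^{6j+3}K$. Then $8K/a\le2^{-6j}$, so~(\ref{eq:A}) applies with
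$|\varepsilon|\le5\cdot2^{-jK}\le5\cdot2^{-q}$.
\item[(B)] $a<2^{6j+3}K$ and $N\ge2^{40}q$. Then $a<N$, so
$n=N\ge2^{24j+16}K$, and
\[
\frac{8(2a+K)^3}{K^2n}\le\frac{8(2^{6j+4}+1)^3K}{n}
\le\frac{2^{18j+16}K}{n}\le2^{-6j}.
\]
Thus~(\ref{eq:B}) applies with $|\varepsilon|\le5\cdot2^{-q}$.
\item[(C)] $a<512q$ and $N<2^{40}q$. This is all that remains, since
$N<2^{40}q$ means $j=1$ and $K=q$.
\end{itemize}

\paragraph{The sums.}
In cases (A) and (B) we compute $\Sigma_0$ and $\Sigma_1$ exactly. The
parameters~(\ref{eq:par}) need one integer square root and a bounded number of
arithmetic operations. By~(\ref{eq:recA}) or~(\ref{eq:recB}), the vector
$(g_k,g_{k-1},g_{k-2},g_{k-3})$ passes from $k$ to $k+1$ through a $4\times4$
matrix. By~(\ref{eq:w}), the vector $(w_k,w_{k+1})$ does so through a $2\times2$
matrix. The Kronecker product of the two matrices advances the eight products of
the coordinates, one of which is $g_kw_k$. Two further coordinates accumulate
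$g_kw_k$ for even and for odd $k$. Both sums are therefore read from a product of
$K$ matrices of size $10\times10$. The entries are fractions with
$\lambda=O(\log(Nq))$ bits, each formed by a bounded number of arithmetic
operations.

If $N\ge2^{40}q^2$, the choice of $j$ gives
\[
\log_2(Nq)\le3\log_2(N/q)<3(24j+40).
\]
Then $\lambda=O(j)$, and~(\ref{eq:K}) gives $K\lambda=O(q+j)=O(P)$. If
$N<2^{40}q^2$, then $\lambda=O(\log q)$ and $K\lambda=O(p\log p)$.
By~(\ref{eq:split}), the sums cost $O(P\log^2P)$ in the first range and
$O(p\log^3p)$ in the second. Both are within~(\ref{eq:cost}).

\paragraph{Case (A) and the factorials.}
Apart from $\Sigma_0$, the left side of~(\ref{eq:A}) is a product of a bounded
number of powers. Their bases are $e$, $\pi$ or fractions with $O(P)$ bits, and
their exponents have $O(P)$ bits. Their logarithms are found with working
precision $O(P)$, at cost $O(P\log^2P)$. The logarithm of the positive fraction
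$\Sigma_0$ is found from the lengths and the leading $p+O(1)$ bits of its
numerator and denominator. So in case (A), $\log_2J_n(a,b)$ is computed
within the cost~(\ref{eq:cost}).

For $a!=J_0(a,0)$, case (B) cannot occur. In case (C) we form the product
$1\cdot2\cdots a$ exactly, at cost $O(p\log^3p)$ by~(\ref{eq:split}). Hence
$\log_2a!$ is always computed within the cost~(\ref{eq:cost}). That bound keeps
its order when $p$ is multiplied by a constant. From now on we may therefore use
a bounded number of factorials, each to $O(p)$ significant bits.

\paragraph{Case (B).}
By~(\ref{eq:Z}), the numbers $n^{a+d+1}Z_a$ and $\mu_1$ are products and quotients
of a bounded number of such factorials and powers. By~(\ref{eq:cancel}), it
suffices to know $\Sigma_0$, $\Sigma_1$ and $\mu_1$ to $p+K+O(1)=O(p)$ significant
bits in order to get $\Sigma_0+\mu_1\Sigma_1$ to $p+O(1)$ significant bits. So
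the logarithm of the left side of~(\ref{eq:B}) is also computed within the
cost~(\ref{eq:cost}). Formulas~(\ref{eq:CJ}) and~(\ref{eq:SJ}) add only
factorials and the power $n^n$. This settles $C_n^*(m)$ and $S_n(m)$ in cases (A)
and (B).

\paragraph{Case (C).}
Put $M=512q$. For $C_n^*(m)$ we have $m<M$ and $n<2^{40}q$. If $n\le M$, we
apply~(\ref{eq:oldC}) from its starting values. If $n>M$, then $C_n^*(M)$ and
$C_n^*(M+1)$ fall under case (A), and~(\ref{eq:oldC}) gives
\begin{equation}\label{eq:shift}
C_n^*(m)=\alpha\,C_n^*(M)+\beta\,C_n^*(M+1)
\end{equation}
with positive rational $\alpha$ and $\beta$. In both situations the coefficients
come from a product of fewer than $M$ matrices of size $2\times2$ with
$O(\log q)$-bit entries, which costs $O(p\log^3p)$. Since $\alpha,\beta>0$, the
bound $5\cdot2^{-q}$ on the relative error of the two starting values also holds
for~(\ref{eq:shift}). If the two terms have binary logarithms $x\ge y$, the
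logarithm of their sum is $x+\log_2(1+2^{y-x})$. This involves no cancellation,
and the second summand is dropped when $x-y$ exceeds the working precision.

For $S_n(m)$ we have $2\le m<M+2$ and $n<2^{40}q$. Fewer than $M$ steps
of~(\ref{eq:oldS}) give $S_n(m)=\alpha'+\beta'C_n^*(2)$ with positive rational
$\alpha'$ and $\beta'$, again at cost $O(p\log^3p)$. The value $C_n^*(2)$ is zero
for $n=1$, and has just been treated for $n\ge2$.

Since $C_n(m)=C_n^*(m)/m!$ and $S_n(1)=1$, we have proved the main result.

\begin{theorem}\label{thm:main}
Let $n,m\ge1$ and $p\ge2$ be integers, and let $P=p+\log_2(n+m)$. A deterministic
algorithm computes $\log_2C_n(m)$ and $\log_2C_n^*(m)$ for $m\le n$, and
$\log_2S_n(m)$ for every $m$, with absolute error at most $2^{-p}$ in
\[
O\bigl(P\log^2P+p\log^3p\bigr)
\]
bit operations. It uses $O(p)$ recursion steps in total. The implied constants
are absolute.
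\end{theorem}

The bound is optimal up to a factor $O(\log^3P)$. Indeed,
$\log_2C_n(n)=-n\log_2n$, and writing this number with $p$ binary places takes
$\Omega(P)$ operations.

In model selection one often needs $\log_2C_n(m)$ for all $m\le m_0$, where
$m_0<n$. Then Theorem~\ref{thm:main} supplies $C_n^*(m_0)$ and $C_n^*(m_0+1)$,
and~(\ref{eq:oldC}) is run downward in floating-point arithmetic, alongside the
factorials $m!$. All terms are positive, so $p+\log_2m_0+O(1)$ significant bits
absorb the rounding errors. With one logarithm per entry, the whole table costs
$O(m_0P\log^2P+p\log^3p)$ bit operations.

\section{Maximum of the normalizing constant}\label{sec:max}

On the evidence of a plot, it is remarked in~\cite{NYA} that $C_n^*(m)$ peaks at
$m=\lfloor n/4\rfloor+1$. The integral representation gives a proof for every
$n$. Let $1\le m<n$, and put
\[
r=4m-n,\qquad\omega(t)=t^m(1+t)^{n-m-1}e^{-nt},\qquad A(t)=m(1-2t)+rt .
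\]
Since $A(t)=m(1+t)-(n-m)t$, formulas~(\ref{eq:CJ}) and~(\ref{eq:scaled}) give
\begin{equation}\label{eq:diff}
C_n^*(m)-C_n^*(m+1)=\frac nm\binom{n-1}{m-1}\int_0^\infty\omega A .
\end{equation}
For a rational function $\varphi$ without poles on $[0,\infty)$, the derivative
of $(1+t)\omega\varphi$ is $\omega\,\mathcal{D}\varphi$, where
\[
\mathcal{D}\varphi=\Bigl(\frac{m(1-4t^2)}{t}+rt\Bigr)\varphi+(1+t)\varphi' .
\]
The function $(1+t)\omega\varphi$ vanishes at $0$ and at $\infty$. Adding
$\mathcal{D}\varphi$ to $A$ therefore leaves the integral in~(\ref{eq:diff})
unchanged.

For $\varphi_1=t/(1+2t)$ we find
\begin{equation}\label{eq:phi1}
A-\mathcal{D}\varphi_1=\frac{rt(1+t)}{1+2t}-\frac{1+t}{(1+2t)^2}.
\end{equation}
If $r\le0$, this is negative for all $t>0$, and so~(\ref{eq:diff}) is negative.

If $r\ge1$, then~(\ref{eq:phi1}) is at least $(2t-1)(1+t)^2/(1+2t)^2$. Take
$\varphi_2=t(1+t)^2/(1+2t)^3$, for which $\varphi_2'=(1-t^2)/(1+2t)^4$ and
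\[
\frac{\mathcal{D}\varphi_2}{m}=\frac{(1-2t)(1+t)^2}{(1+2t)^2}
+\frac{rt\varphi_2+(1+t)\varphi_2'}{m}.
\]
It follows that, for all $t>0$,
\[
A-\mathcal{D}\varphi_1+\frac{\mathcal{D}\varphi_2}{m}
\ge\frac{t\varphi_2+(1+t)\varphi_2'}{m}
=\frac{(1+t)^2(2t^3+t^2-t+1)}{m(1+2t)^4}>0,
\]
and so~(\ref{eq:diff}) is positive. As $r\le0$ is equivalent to
$m\le\lfloor n/4\rfloor$, we have proved the following.

\begin{theorem}
For every $n\ge1$, the sequence $C_n^*(1),\ldots,C_n^*(n)$ increases strictly up
to the index $m=\lfloor n/4\rfloor+1$ and decreases strictly after it.
\end{theorem}

\section{Concluding remarks}\label{sec:end}

The NML normalizing constant of a clustering vector can be computed to any
prescribed accuracy in time nearly linear in the number of digits read and
written. The recursion formula of~\cite{NYA} takes time linear in the number of
samples itself. The gain comes from two expansions whose number of terms falls as
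the parameters grow, so that the total length of their exact arithmetic stays
close to the length of the answer. The same method covers the multinomial model
for all alphabet sizes. The result is a worst-case complexity bound: the
thresholds $512$ and $2^{40}$ were chosen to keep the proof short, and we have
not measured the size at which the method overtakes the earlier ones in practice.

\end{document}
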